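\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\title{Edgeworth Expansions of Every Order for Contrast Estimators of Elliptic and Hypo-elliptic Diffusions}
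\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iguchi, Beskos and Graham proved a joint central limit theorem for a contrast estimator of the drift and diffusion parameters of an ergodic, possibly hypo-elliptic, diffusion that is observed $n$ times with step $\Delta$, provided that $n\Delta^3\to0$. We show that, for rapidly mixing models, the law of this estimator has an \emph{Edgeworth expansion of every order in total variation}. The expansion is in powers of $(n\Delta)^{-1/2}$. It covers jointly the three groups of parameters, which converge at three different rates, and it is uniform over all small $\Delta$, with no design condition linking $\Delta$ to $n$. No Cram\'er-type condition is assumed: when the invariant law has full support, the required smoothness follows from the invertibility of the Fisher information. We identify the first correction term. As a consequence, the error in the central limit theorem is at most of order $(n\Delta)^{-1/2}+(n\Delta^3)^{1/2}$, and this order is attained. The expansion also holds for the higher order contrasts introduced in later work.
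\end{abstract}

\section{Introduction}

This paper concerns the accuracy of Gaussian approximations in parametric inference for discretely observed Stochastic Differential Equations (SDEs). Let $B$ be a standard $d_R$-dimensional Brownian motion and consider the model
\begin{align}\label{eq:model}
dX_t=\begin{bmatrix}dX_{R,t}\\ dX_{S,t}\end{bmatrix}
=\begin{bmatrix}V_{R,0}(X_t,\beta)\\ V_{S,0}(X_t,\gamma)\end{bmatrix}dt
+\begin{bmatrix}V_R(X_t,\sigma)\\ 0\end{bmatrix}dB_t .
\end{align}
The rough component $X_R$ has dimension $d_R\ge1$, the smooth component $X_S$ has dimension $d_S\ge0$, and $d=d_R+d_S$. The initial value is deterministic or independent of $B$. The parameter $\theta=(\beta,\gamma,\sigma)\in\Theta\subset\R^{d_\theta}$ has true value $\theta^\dagger$. In the elliptic case $d_S=0$, everything that involves $S$ or $\gamma$ is to be deleted. The data are $X_{t_0},\ldots,X_{t_n}$ with $t_i=i\Delta$, and we put $T=n\Delta$.

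The main high-frequency result of \citet[Theorem 4.2]{IBG} is a central limit theorem (CLT) for an explicit contrast estimator $\hat\theta_n$. It states that
\begin{align}\label{eq:U}
U_n:=\Bigl(\sqrt{n\Delta}\,(\hat\beta_n-\beta^\dagger),\ \sqrt{n/\Delta}\,(\hat\gamma_n-\gamma^\dagger),\ \sqrt n\,(\hat\sigma_n-\sigma^\dagger)\Bigr)
\xrightarrow{\ \mathcal L\ }\mathscr N(0,I^{-1})
\end{align}
when $T\to\infty$ and $n\Delta^3\to0$, where $I$ is the Fisher information. We ask how far the law of $U_n$ is from its limit, and what the discrepancy consists of.

Work on \eqref{eq:U} has mostly addressed the design condition. For hypo-elliptic models, \cite{DS} and \cite{GY20,GY21} required $n\Delta^2\to0$. The condition $n\Delta^p\to0$ with arbitrary $p$, due in the elliptic case to \cite{Kes} and \cite{UY}, was reached by \cite{IB}. Convergence of moments was added by \cite{GY24} and, under $n\Delta^p\to0$, by \cite{UYY}. Exact and approximate maximum likelihood in the high-frequency regime is studied by \cite{Ngu}. These results concern the first order limit. Berry--Esseen bounds are available for Gaussian models; see, e.g., \cite{EC}.

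The higher order results closest to ours concern \emph{continuously} observed ergodic diffusions; see \cite{Y97,Y04}, \cite{KY}, \cite{SY} and, in dimension one, \cite{Fuk}. The general theorems there assume a conditional Cram\'er condition in the sense of \cite{GH}, or non-degeneracy of a Malliavin matrix, to be checked in the model at hand. On a fixed time interval, \cite{PY} give second order expansions for power variations. We are not aware of a valid Edgeworth expansion for the vector \eqref{eq:U} in a non-linear model, elliptic or not. The difficulty is that its blocks converge at different rates, and that smoothness of the law is needed uniformly as the number of observations per unit time diverges.

Our contributions are the following.
\begin{description}
\item[(a)] We expand the law of $U_n$, after an explicit deterministic centring, to any order in $T^{-1/2}$ and in total variation. The remainder is uniform over $\Delta\in(0,\Delta_0]$. The step may therefore vanish at any speed, or stay fixed.
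\item[(b)] We compute the first correction term as $\Delta\to0$. It shows that $\hat\beta_n$ and $(\hat\gamma_n,\hat\sigma_n)$, which are independent in the limit, are in general dependent at order $T^{-1/2}$.
\item[(c)] For the estimator of \cite{IBG}, the total variation error in \eqref{eq:U} is $\OO(T^{-1/2}+(n\Delta^3)^{1/2})$. We give a matching lower bound in an example, and the exact constant in general when $n\Delta^2\to0$.
\end{description}
These conclusions need more hypotheses than the CLT, chiefly a rate of mixing, smoothness in $\theta$ and a mild condition on the support of the invariant law. The coefficients, on the other hand, need not be bounded.

Several tools are borrowed. Passing from a stochastic expansion to an Edgeworth expansion follows \cite{BG}, and our treatment of low frequencies follows \cite{Tik} and \cite{RR}. Malliavin calculus on time blocks, conditionally on their end points, comes from \cite{KY}. Adding up local integrations by parts to reach total variation is in the spirit of \cite{BC}. The new points are a reduction of the three rates to one, uniformly in $\Delta$, and a proof that the required non-degeneracy always holds (Lemmas \ref{lem:lift} and \ref{lem:nondeg}). We also integrate by parts on the estimator itself, so higher derivatives of the contrast are allowed to be degenerate.

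Section \ref{sec:setting} gives the assumptions and the contrasts, Section \ref{sec:main} the results and Section \ref{sec:ex} two examples. Section \ref{sec:concl} concludes. All proofs are in the Supplementary Material that follows it.

\medskip
\noindent\textbf{Notation.} $C_p^\infty$ denotes the smooth functions of $(x,\theta)\in\R^d\times\Theta$ which, with all their derivatives, grow at most polynomially in $x$, uniformly in $\theta$. The generator of \eqref{eq:model} is $\hat V_0$. We set $A=\partial_{x_R}^\top V_{S,0}$ and
\begin{align*}
a_R=V_RV_R^\top,\qquad a_S=Aa_RA^\top,\qquad
\Sigma=\begin{bmatrix}a_R&\frac12a_RA^\top\\[2pt] \frac12Aa_R&\frac13a_S\end{bmatrix}.
\end{align*}
With $|v|_M^2=v^\top Mv$, block elimination gives
\begin{align}\label{eq:schur}
\bigl|(v,\tfrac12Av+v')\bigr|^2_{\Sigma^{-1}}=|v|^2_{a_R^{-1}}+12\,|v'|^2_{a_S^{-1}} .
\end{align}
$\PP$ and $\E$ refer to $\theta^\dagger$. We write $\phi(\cdot\,;\mathsf V)$ for the density of $\mathscr N(0,\mathsf V)$, and $\dtv$ for the supremum over Borel sets of the difference between two laws.

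\section{Model class and contrast estimators}\label{sec:setting}

\subsection{Basic assumptions}

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\Theta=\Theta_\beta\times\Theta_\gamma\times\Theta_\sigma$ is compact and convex, with $\theta^\dagger$ in its interior. The coefficients $V_{R,0},V_{S,0},V_R$ belong to $C_p^\infty$.
\item\label{H2} The matrices $a_R$ and $a_S$ are positive definite, with inverses in $C_p^\infty$.
\item\label{H3} Under $\theta^\dagger$ the SDE does not explode from any point, and $\sup_t\E|X_t|^q<\infty$ for all $q$. Its transition kernel $P_t$ has an invariant law $\nu$, and
\begin{align*}
\varrho(t):=\sup_{s\ge0}\E\bigl[\dtv(P_t(X_s,\cdot),\nu)\bigr]
\end{align*}
decays faster than every power of $t$.
\item\label{H4} The support of $\nu$ is $\R^d$. More generally, it suffices that the support contains a connected and simply connected open set $O$ which the stationary process almost surely never leaves.
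\end{enumerate}
Let $\II=\mathrm{diag}(\II^\beta,\II^\gamma,\II^\sigma)$ be the function of $x$ given, at $\theta=\theta^\dagger$, by
\begin{gather*}
\II^\beta_{ab}=\partial_{\beta_a}V_{R,0}^\top\,a_R^{-1}\,\partial_{\beta_b}V_{R,0},\qquad
\II^\gamma_{ab}=12\,\partial_{\gamma_a}V_{S,0}^\top\,a_S^{-1}\,\partial_{\gamma_b}V_{S,0},\\
\II^\sigma_{ab}=\tfrac12\tr\bigl(\Sigma^{-1}\partial_{\sigma_a}\Sigma\,\Sigma^{-1}\partial_{\sigma_b}\Sigma\bigr).
\end{gather*}
The matrix in \eqref{eq:U} is $I=\nu(\II)$.
\begin{enumerate}[label=(H\arabic*),resume]
\item\label{H5} $I$ is invertible. Each of $V_{R,0}(\cdot,\beta)$, $V_{S,0}(\cdot,\gamma)$ and $a_R(\cdot,\sigma)$ agrees $\nu$-almost everywhere with its true version only at the true value of its parameter.
\end{enumerate}

Positivity of $a_R$ and $a_S$ is the H\"ormander-type condition of \cite{IBG}: the diffusion vector fields and their first brackets with the drift span $\R^d$. The decay of $\varrho$ follows from a Lyapunov bound $\dtv(P_t(x,\cdot),\nu)\le\mathcal V(x)e^{-ct}$ with $\sup_t\E\mathcal V(X_t)<\infty$; see \cite{Wu} and \cite{MSH} for damped Hamiltonian systems. By the support theorem, \ref{H4} holds for elliptic models and whenever $A$ does not depend on $x$.

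\subsection{Contrast functions}

Let $r$, $G$ and $H$ be polynomials in $\Delta$ with coefficients in $C_p^\infty$, taking values in $\R^d$, in the symmetric matrices and in $\R$, respectively. With all coefficients evaluated at $(x,\theta)$, define
\begin{align*}
m(x,y;\theta)=\begin{bmatrix}\Delta^{-1/2}\,(y_R-x_R-\Delta V_{R,0})\\[2pt]
\Delta^{-3/2}\,(y_S-x_S-\Delta V_{S,0}-\frac{\Delta^2}{2}\hat V_0V_{S,0})\end{bmatrix}-\Delta^{3/2}r
\end{align*}
and
\begin{align}\label{eq:contrast}
\ell(x,y;\theta)=m^\top\Sigma^{-1}m+\log\det\Sigma+\Delta\,\tr\bigl(G(mm^\top-\Sigma)\bigr)+\Delta^2H .
\end{align}
The estimator $\hat\theta_n$ is any measurable minimiser of $\sum_{i=1}^n\ell(X_{t_{i-1}},X_{t_i};\theta)$ over $\Theta$. Taking $r$, $G$ and $H$ equal to zero gives the local Gaussian contrast.

The \emph{contrast of order} $k\ge1$ is built as follows. Take
\begin{align*}
r=\sum_{j=2}^k\Delta^{j-2}\Bigl(\tfrac{1}{j!}\hat V_0^{j-1}V_{R,0},\ \tfrac1{(j+1)!}\hat V_0^{j}V_{S,0}\Bigr).
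\end{align*}
Let $\Xi=\Sigma+\sum_{j=1}^k\Delta^j\Sigma^{(j)}$ be the expansion to order $k$ of the conditional mean of $mm^\top$ under $\theta$, obtained by iterating It\^o's formula. In $m^\top\Xi^{-1}m+\log\det\Xi$, replace $\Xi^{-1}$ and $\log\det\Xi$ by their Taylor polynomials of degree $k$ in $\Delta$. The coefficients of $\Delta$ in these polynomials are $-\Sigma^{-1}\Sigma^{(1)}\Sigma^{-1}$ and $\tr(\Sigma^{-1}\Sigma^{(1)})$, so the result has the form \eqref{eq:contrast}. Order one gives the contrast of \cite{IBG}, and general $k$ gives those of \cite{IB}.

\begin{rem}
We define the correction of order one through the second moment of $m$, which is the property used in the proof of \eqref{eq:U}. The written-out formula in the arXiv version of \cite{IBG} gives the term containing $\hat V_0(AV_R)$ in the smooth block the weight $1/6$, where the second moment gives $\int_0^1s(1-s)^2ds=1/12$. The two versions coincide if $d_S=0$ or if $AV_R$ does not depend on $x$. Both have the form \eqref{eq:contrast}.
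\end{rem}

\section{Analytic results for the contrast estimator}\label{sec:main}

\subsection{Edgeworth expansion}

We rescale the parameter by writing
\begin{align}\label{eq:tau}
\theta(\tau)=\bigl(\beta^\dagger+\tau_\beta,\ \gamma^\dagger+\Delta\,\tau_\gamma,\ \sigma^\dagger+\sqrt\Delta\,\tau_\sigma\bigr).
\end{align}
If $\hat\theta_n=\theta(\hat\tau_n)$, then $U_n=\sqrt T\,\hat\tau_n$. Let $\PP_\nu$ and $\E_\nu$ refer to the stationary process, and put
\begin{align*}
\KK(\tau)=\tfrac1{2\Delta}\,\E_\nu\bigl[\ell(X_0,X_\Delta;\theta(\tau))-\ell(X_0,X_\Delta;\theta^\dagger)\bigr].
\end{align*}
The minimiser of $\KK$ is the discretisation bias of the estimator, in these units.

\begin{theorem}[Edgeworth expansion]\label{thm:main}
Assume \ref{H1}--\ref{H5} and take any contrast of the form \eqref{eq:contrast}. There is $\Delta_0\in(0,1]$ such that the following holds for all $\Delta\le\Delta_0$, with constants independent of $n$ and $\Delta$.
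\begin{enumerate}[label=(\alph*)]
\item $\KK$ has a unique minimiser $\tau_\Delta$, and $c|\partial\KK(0)|\le|\tau_\Delta|\le C\sqrt\Delta$ with $c>0$. For the contrast of order $k$, $|\tau_\Delta|\le C\Delta^k$.
\item There are a covariance matrix $\mathsf V_\Delta$ and polynomials $Q_{j,\Delta}$, $j\ge1$, none of which depends on $n$, such that for every $J\ge0$ and every $n$ with $T\ge1$,
\begin{align*}
\sup_{E}\,\biggl|\,\PP\bigl(U_n-\sqrt T\tau_\Delta\in E\bigr)-\int_E\phi(w;\mathsf V_\Delta)\Bigl\{1+\sum_{j=1}^J\frac{Q_{j,\Delta}(w)}{T^{j/2}}\Bigr\}dw\,\biggr|\le\frac{C_J}{T^{(J+1)/2}} .
\end{align*}
The supremum is over all Borel subsets of $\R^{d_\theta}$.
\item $|\mathsf V_\Delta-I^{-1}|\le C\sqrt\Delta$. Each $Q_{j,\Delta}$ has degree at most $3j$, the parity of $j$, and coefficients that are bounded in $\Delta$.
\end{enumerate}
\end{theorem}

In particular, when $T\to\infty$ and $\Delta\to0$, the convergence \eqref{eq:U} holds if and only if $\sqrt T\tau_\Delta\to0$, and it then holds in total variation. For the contrast of order $k$ this is the case when $n\Delta^{2k+1}\to0$.

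\subsection{The first correction term}

Let the indices $a,b,c$ run over all co-ordinates of $\theta$, and let $I^{ab}$ be the entries of $I^{-1}$. With coefficients evaluated at $\theta^\dagger$, define
\begin{gather*}
M^c_t=\int_0^t\bigl(\partial_cV_{R,0}^\top\,a_R^{-1}V_R\bigr)(X_s)\,dB_s,\qquad
\mathsf E_{ab,c}=\nu\bigl(\partial_a\partial_bV_{R,0}^\top\,a_R^{-1}\,\partial_cV_{R,0}\bigr),\\
\mathsf N_{ab,c}=\lim_{t\to\infty}\frac1t\,\E_\nu\Bigl[M^c_t\int_0^t\II_{ab}(X_s)\,ds\Bigr].
\end{gather*}
The limit exists by Lemma \ref{lem:cum} below. Note that $\mathsf N_{ab,c}$ vanishes unless $c$ is a $\beta$-index, and $\mathsf E_{ab,c}$ vanishes unless all three indices are.

\begin{theorem}[First correction]\label{thm:first}
In Theorem \ref{thm:main}, the coefficients of $Q_{1,\Delta}$ converge as $\Delta\to0$ to those of
\begin{align*}
Q_1(w)=\sum_{a,b,c}\Bigl\{-\tfrac12\,\mathsf N_{ab,c}\,(w_aw_b-I^{ab})\,w_c-\tfrac12\,\mathsf E_{ab,c}\,(w_aw_c-2I^{ac})\,w_b\Bigr\}.
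\end{align*}
\end{theorem}

The limit depends neither on $r,G,H$ nor on the initial law.

\subsection{The rate in the central limit theorem}

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume \ref{H1}--\ref{H5} and take the contrast of order $k$. Let $\mathsf D_n$ be the total variation distance between the law of $U_n$ and $\mathscr N(0,I^{-1})$.
\begin{enumerate}[label=(\alph*)]
\item For $\Delta\le\Delta_0$ we have $\mathsf D_n\le C\{T^{-1/2}+\Delta^{1/2}+(n\Delta^{2k+1})^{1/2}\}$. For $k=1$ this reduces to
\begin{align*}
\mathsf D_n\le C\bigl\{(n\Delta)^{-1/2}+(n\Delta^3)^{1/2}\bigr\}.
\end{align*}
\item If $Q_1$ has degree three, there is $c>0$ such that $\mathsf D_n\ge c\min\{1,\,T^{-1/2}+\sqrt T|\tau_\Delta|\}$ for all small $\Delta$ and large $T$.
\item If $T\to\infty$ and $n\Delta^2\to0$, then $\sqrt T\,\mathsf D_n\to\frac12\int|Q_1(w)|\,\phi(w;I^{-1})\,dw$.
\end{enumerate}
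\end{theorem}

\section{Examples}\label{sec:ex}

In both examples the parameters range over compact subintervals of $(0,\infty)$. The models are stable linear systems that satisfy \ref{H1}--\ref{H5}. We omit the daggers.

\subsection{A damped oscillator}

Consider the hypo-elliptic model
\begin{align*}
dX_{R,t}=-(\beta X_{R,t}+X_{S,t})\,dt+\sqrt\sigma\,dB_t,\qquad dX_{S,t}=\gamma X_{R,t}\,dt .
\end{align*}
Here $\II^\beta=x_R^2/\sigma$, $\II^\gamma=12\II^\beta/\gamma^2$, $\II^\sigma=\sigma^{-2}$ and $\mathsf E=0$. It\^o's formula for the energy $X_R^2+X_S^2/\gamma$ shows that
\begin{align}\label{eq:energy}
\int_0^t\II^\beta(X_s)\,ds-\frac t{2\beta}+\frac{M^\beta_t}{\beta}\quad\text{is bounded in }L^2 .
\end{align}
Hence $I^\beta=1/(2\beta)$, $I^\gamma=6/(\beta\gamma^2)$, $\mathsf N_{\beta\beta,\beta}=-I^\beta/\beta$ and $\mathsf N_{\gamma\gamma,\beta}=-I^\gamma/\beta$. Therefore
\begin{align*}
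Q_1(w)=\frac{w_\beta}{2\beta}\Bigl(\frac{w_\beta^2}{2\beta}+\frac{6\,w_\gamma^2}{\beta\gamma^2}-2\Bigr).
\end{align*}
The mixed term says that $\hat\gamma_n$ is more dispersed on samples that overestimate the damping.

\subsection{Sharpness of the rate}

Take $dX_t=-\beta X_tdt+\sqrt\sigma\,dB_t$. The contrast of order one is
\begin{align*}
\ell=(1+\beta\Delta)\,m^2/\sigma+\log\sigma-\beta\Delta,\qquad m=\Delta^{-1/2}(y-x+\beta\Delta x).
\end{align*}
Relation \eqref{eq:energy} holds again, so $Q_1$ has degree three. The Gaussian transition law gives $\E_\nu[X_0m]=\frac14\beta\sigma\Delta^{3/2}+\OO(\Delta^{5/2})$ and $\E_\nu[m^2]=\sigma(1-\beta\Delta)+\OO(\Delta^2)$. Since
\begin{align*}
\partial_\beta\ell=2\sqrt\Delta\,(1+\beta\Delta)\,xm/\sigma+\Delta\,(m^2/\sigma-1),
\end{align*}
we find $\partial_{\tau_\beta}\KK(0)=-\beta\Delta/4+\OO(\Delta^2)$. Thus $|\tau_\Delta|\asymp\Delta$, and Theorem \ref{thm:rate} gives
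\begin{align*}
\mathsf D_n\asymp\min\bigl\{1,\ (n\Delta)^{-1/2}+(n\Delta^3)^{1/2}\bigr\}
\end{align*}
for all small $\Delta$ and large $T$. For this estimator the condition $n\Delta^3\to0$ is therefore necessary. The best order of $\mathsf D_n$ is $n^{-1/4}$, reached at $\Delta\asymp n^{-1/2}$.

\section{Conclusions}\label{sec:concl}

Once the parameters are rescaled as in \eqref{eq:tau}, contrast estimation behaves to every order like a regular problem with sample size $T$. The step $\Delta$ affects only the centring and the coefficients of the expansion. Design conditions such as $n\Delta^3\to0$ serve only to make the centring negligible. We have not treated studentised statistics, the bootstrap or partial observations.

\appendix
\section*{Supplementary Material}

Section \ref{app:not} fixes notation. Section \ref{app:main} proves the three theorems from Lemmas \ref{lem:cum} and \ref{lem:cf} and Proposition \ref{prop:smooth}. The two lemmas are proved in Section \ref{app:lem}, and the proposition in Section \ref{app:smooth}.

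\section{Notation and one-step estimates}\label{app:not}

Put $\eps=T^{-1/2}$. Theorem \ref{thm:main}(b) is trivial for bounded $T$, so we take $\eps$ small. We reduce $\Delta_0$ whenever necessary. The notation $Z=\OO(a)$ means that $\|Z\|_{L^q}\le C_qa$ for every $q$, under both $\PP$ and $\PP_\nu$, uniformly in $n$, $\Delta$ and all running indices. If $Z$ is defined only on an event, the indicator of that event is understood. We write $\OO(\eps^\infty)$ for a quantity that is $\OO(\eps^N)$ for every $N$. The law of $X_s$ tends to $\nu$ in total variation, so \ref{H3} holds under $\PP_\nu$ too. The filtration $(\mathcal F_t)$ is generated by $X_0$ and $B$, and $\E_{i-1}$ is the conditional mean given $\mathcal F_{t_{i-1}}$.

A \emph{functional of size} $a$ is a sequence $Z_i=z_\Delta\bigl(X_{t_{i-1}},(B_{t_{i-1}+s}-B_{t_{i-1}})_{s\le\Delta}\bigr)$ such that
\begin{align*}
Z_i=\OO(a\sqrt\Delta),\qquad \E_{i-1}Z_i=\OO(a\Delta).
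\end{align*}
We group the sampling intervals into consecutive \emph{blocks} of $n_\Delta=\lceil1/\Delta\rceil$ steps, of duration $s_\Delta=n_\Delta\Delta\in[1,2]$. The last block may be incomplete. By Burkholder's inequality, a functional of size $a$ sums to $\OO(a)$ over any $n_\Delta$ or fewer consecutive steps.

Let $m_i=m(X_{t_{i-1}},X_{t_i};\theta^\dagger)$, and let $\Pi_s$ be the diagonal matrix with entries $1$ in the rough co-ordinates and $(t_i-s)/\Delta$ in the smooth ones. At $\theta^\dagger$, stack $V_R$ above $AV_R$ to form $\mathsf U$, and put $\mathsf u=(V_{R,0},\hat V_0V_{S,0})$. It\^o's formula gives
\begin{align}\label{eq:ito}
m_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}\Pi_s\Bigl\{\mathsf U(X_s)\,dB_s+\bigl(\mathsf u(X_s)-\mathsf u(X_{t_{i-1}})\bigr)ds\Bigr\}-\Delta^{3/2}r .
\end{align}
The variable $\zeta_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}\Pi_s\,\mathsf U(X_{t_{i-1}})\,dB_s$ is conditionally $\mathscr N(0,\Sigma^\dagger)$, where $\Sigma^\dagger=\Sigma(X_{t_{i-1}},\theta^\dagger)$. For $f\in C_p^\infty$ and $s\in[t_{i-1},t_i]$, the increment $f(X_s)-f(X_{t_{i-1}})$ is $\OO(\sqrt\Delta)$ and has conditional mean $\OO(\Delta)$. Hence
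\begin{align}\label{eq:onestep}
m_i-\zeta_i=\OO(\sqrt\Delta),\qquad \E_{i-1}m_i=\OO(\Delta^{3/2}),\qquad \E_{i-1}[m_im_i^\top]=\Sigma^\dagger+\OO(\Delta).
\end{align}

With coefficients evaluated at $(X_{t_{i-1}},\theta^\dagger)$, define $\xi_i\in\R^{d_\theta}$ by
\begin{gather*}
\xi^{\beta_a}_i=\partial_{\beta_a}V_{R,0}^\top\,a_R^{-1}\zeta_{R,i},\qquad
\xi^{\gamma_a}_i=12\,\partial_{\gamma_a}V_{S,0}^\top\,a_S^{-1}\bigl(\zeta_{S,i}-\tfrac12A\zeta_{R,i}\bigr),\\
\xi^{\sigma_a}_i=-\tfrac12\tr\bigl(\partial_{\sigma_a}\Sigma^{-1}\,(\zeta_i\zeta_i^\top-\Sigma^\dagger)\bigr).
\end{gather*}
We call the $\gamma$- and $\sigma$-indices \emph{fast}. The variable $\zeta_{S,i}-\frac12A\zeta_{R,i}$ is conditionally uncorrelated with the Brownian increment, and odd Gaussian moments vanish. So $\E_{i-1}\xi_i=0$, $\E_{i-1}[\xi_i\xi_i^\top]=\II(X_{t_{i-1}})$, and
\begin{align}\label{eq:orth}
\E_{i-1}\bigl[\xi^c_i\,(B_{t_i}-B_{t_{i-1}})\bigr]=0\qquad\text{for every fast index }c .
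\end{align}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:first} \& \ref{thm:rate}}\label{app:main}

\begin{lemma}\label{lem:cum}
\begin{enumerate}[label=(\roman*)]
\item Let $Y_l=\OO(1)$ be a function of the initial state and the Brownian increments of block $l$. Then $\sum_l(Y_l-\E_\nu Y_l)=\OO(\sqrt T)$.
\item For functionals $Z^1,\ldots,Z^j$ of size one, the joint cumulant of the sums $\sum_{i\le n}Z_i^1,\ldots,\sum_{i\le n}Z_i^j$ equals
\begin{align*}
T\varkappa(Z^1,\ldots,Z^j)+\varkappa'(Z^1,\ldots,Z^j)+\OO(\eps^\infty).
\end{align*}
The forms $\varkappa,\varkappa'$ are multilinear, independent of $n$ and $\OO(1)$. The form $\varkappa$ is the same under $\PP$ and $\PP_\nu$, and $\varkappa(Z)=\E_\nu Z_1/\Delta$.
\end{enumerate}
\end{lemma}

By multilinearity, changing an argument by a functional of size $\sqrt\Delta$ changes $\varkappa$ and $\varkappa'$ by $\OO(\sqrt\Delta)$.

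Let $Z$ be a vector of functionals of size one with $\E_\nu Z_1=0$, and put $S=\eps\sum_{i\le n}Z_i$. Write $\varkappa_j(v)$ and $\varkappa_j'(v)$ for the two forms with $j$ arguments equal to $v\cdot Z$. Define polynomials $\pi_j$ by the formal identity
\begin{align*}
\sum_{j\ge0}\eps^j\pi_j(v)=\exp\sum_{j\ge1}\eps^j\Bigl\{\frac{\varkappa_{j+2}(v)}{(j+2)!}+\frac{\varkappa'_j(v)}{j!}\Bigr\}.
\end{align*}
Each $\pi_j$ has degree at most $3j$, the parity of $j$ and bounded coefficients.

\begin{lemma}\label{lem:cf}
Fix $N$ and a multi-index $\alpha$. For every sufficiently large $J$,
\begin{align*}
\sup_{|v|\le\eps^{-1/11}}\Bigl|\partial_v^\alpha\Bigl\{\E e^{\ii v\cdot S}-e^{-\varkappa_2(v)/2}\sum_{j=0}^J\eps^j\pi_j(\ii v)\Bigr\}\Bigr|=\OO(\eps^N).
\end{align*}
The quadratic form $\varkappa_2$ may be degenerate.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Step 1. Reduction to a single rate}

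For a function $f$, write $f^\circ=f(\cdot,\theta)-f(\cdot,\theta^\dagger)$ with $\theta=\theta(\tau)$. Put
\begin{align*}
L_i(\tau)=\tfrac12\ell^\circ(X_{t_{i-1}},X_{t_i}),\qquad \LL(\tau)=\frac1T\sum_{i=1}^nL_i(\tau).
\end{align*}
Then $\hat\tau_n$ minimises $\LL$, and $\KK=\E_\nu\LL$. The residual at $\theta$ is $m_i-\sqrt\Delta\,e$, where
\begin{align*}
e=\Bigl(V_{R,0}^\circ,\ \Delta^{-1}V_{S,0}^\circ+\tfrac12(\hat V_0V_{S,0})^\circ\Bigr)+\Delta\,r^\circ .
\end{align*}
Let $\Lambda=\Sigma^{-1}+\Delta G$ and $\kl(\Sigma^\dagger,\Sigma)=\tr(\Sigma^{-1}\Sigma^\dagger-\mathrm{Id})-\log\det(\Sigma^{-1}\Sigma^\dagger)$. Expanding the square in \eqref{eq:contrast} gives
\begin{align}\label{eq:Li}
L_i(\tau)=\sqrt\Delta\,\Bigl\{f_1^\top m_i+\tr\bigl(f_2\,(m_im_i^\top-\Sigma^\dagger)\bigr)\Bigr\}+\Delta f_0 ,
\end{align}
where the following functions are evaluated at $X_{t_{i-1}}$:
\begin{gather*}
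f_1=-\Lambda e,\qquad f_2=\tfrac12\Delta^{-1/2}\Lambda^\circ,\\
2f_0=e^\top\Lambda e+\Delta^{-1}\kl(\Sigma^\dagger,\Sigma)-\tr(G\Sigma^\circ)+\Delta H^\circ .
\end{gather*}

The matrix $\Sigma$ does not depend on $\beta$, and $\kl$ vanishes together with its gradient at $\theta^\dagger$. Apply Taylor's formula with integral remainder between $\theta^\dagger$ and $\theta$, and use \eqref{eq:tau}. It follows that $f_1$ and $f_2$ are linear forms in $\tau$, and that $f_0$ is a linear plus a quadratic form in $\tau$. The coefficients of these forms are polynomials in $\sqrt\Delta$ with coefficients in $C_p^\infty$, evaluated at $(x,\theta(\tau))$.

In particular, on a small closed ball $\BB$ centred at $\tau=0$, the $f_j$ are smooth in $(x,\tau,\sqrt\Delta)$ down to $\Delta=0$, with derivatives of polynomial growth. By \eqref{eq:onestep}, every $\partial_\tau^\alpha L_i(\tau)$ is a functional of size one, uniformly on $\BB$.

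The function $\hat V_0V_{S,0}$ depends on $\beta$ only through $AV_{R,0}$. Hence
\begin{align}\label{eq:e}
e=\bigl(V_{R,0}^\circ,\ \tfrac12AV_{R,0}^\circ+\Delta^{-1}V_{S,0}^\circ\bigr)+\OO(\sqrt\Delta\,|\tau|)
\end{align}
on the whole parameter set. Using \eqref{eq:schur}, at $\Delta=0$ we obtain
\begin{align}\label{eq:limit}
\begin{gathered}
f_1=-\Sigma^{-1}\bigl(V_{R,0}^\circ,\ \tfrac12AV_{R,0}^\circ+\tau_\gamma\cdot\partial_\gamma V_{S,0}\bigr),\qquad
f_2=\tfrac12\,\tau_\sigma\cdot\partial_\sigma\Sigma^{-1},\\
2f_0=|V_{R,0}^\circ|^2_{a_R^{-1}}+\tau_\gamma^\top\II^\gamma\tau_\gamma+\tau_\sigma^\top\II^\sigma\tau_\sigma ,
\end{gathered}
\end{align}
with $\gamma=\gamma^\dagger$ and $\sigma=\sigma^\dagger$ in all coefficients. Let $\KK_0$ be the $\nu$-integral of this $f_0$. Then $\KK-\KK_0$ and all its derivatives are $\OO(\sqrt\Delta)$ on $\BB$, and $\partial^2\KK_0(0)=I$. After shrinking $\BB$ and $\Delta_0$, we have $\partial^2\KK\succeq I/2$ on $\BB$.

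\subsubsection*{Step 2. Centring and localisation}

Relative entropy decreases under marginalisation, so $\kl(\Sigma^\dagger,\Sigma)\ge\kl(a_R^\dagger,a_R)$. By \eqref{eq:onestep}, \eqref{eq:e} and \eqref{eq:schur}, on the whole parameter set,
\begin{align*}
2\KK(\tau)\ge\nu\Bigl(|V_{R,0}^\circ|^2_{a_R^{-1}}+\tfrac{12}{\Delta^{2}}|V_{S,0}^\circ|^2_{a_S^{-1}}+\tfrac1\Delta\kl(a_R^\dagger,a_R)\Bigr)-C\sqrt\Delta\,(|\tau|+|\tau|^2).
\end{align*}
Without their powers of $\Delta$, the three integrals are at least $c|\beta-\beta^\dagger|^2$, $c|\gamma-\gamma^\dagger|^2$ and $c|\sigma-\sigma^\dagger|^2$. Away from the true values this follows from \ref{H5} and compactness. Near them it follows from the invertibility of $I$; for the third integral, note that $v\cdot\partial_\sigma a_R=0$ implies $v\cdot\partial_\sigma\Sigma=0$. So for $\Delta\le\Delta_0$,
\begin{align}\label{eq:lower}
\KK(\tau)\ge c|\tau|^2-C\sqrt\Delta\,|\tau| .
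\end{align}
Since $\KK(0)=0$, all minimisers are $\OO(\sqrt\Delta)$. By uniform convexity on $\BB$ there is exactly one, and $|\tau_\Delta|\asymp|\partial\KK(0)|$.

Now take the contrast of order $k$, and write it as $m^\top\Lambda m+h$. Iterating It\^o's formula gives $\E_{i-1}m_i=\OO(\Delta^{k+1/2})$ and $\E_{i-1}[m_im_i^\top]=\Xi+\OO(\Delta^{k+1})$. The derivative $\partial_\tau m$ is $\mathcal F_{t_{i-1}}$-measurable and $\OO(\sqrt\Delta)$. Thus, at $\tau=0$,
\begin{align*}
\E_{i-1}\partial_\tau\ell=\tr(\partial_\tau\Lambda\,\Xi)+\partial_\tau h+\OO(\Delta^{k+1})=\OO(\Delta^{k+1}),
\end{align*}
because $\tr(\partial_\theta\Xi^{-1}\,\Xi)+\partial_\theta\log\det\Xi=0$ as a power series in $\Delta$. So $|\partial\KK(0)|\le C\Delta^k$, and part (a) is proved.

Apply Lemma \ref{lem:cum}(i) to the $\theta$-dependent coefficients of the forms in \eqref{eq:Li} and to their $\theta$-derivatives. Sobolev's inequality on $\Theta$ then gives
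\begin{align*}
\sup_{\tau\ne0}\frac{|\LL(\tau)-\KK(\tau)|}{|\tau|+|\tau|^2}=\OO(\eps).
\end{align*}
By \eqref{eq:lower}, with probability $1-\OO(\eps^\infty)$ we have $\LL>0=\LL(0)$ outside $\BB$, and so $\hat\tau_n\in\BB$.

Fix an integer $s>2+d_\theta/2$ and put
\begin{align*}
\mathcal Q=\sum_{|\alpha|\le s}\int_\BB|\partial^\alpha(\LL-\KK)|^2\,d\tau .
\end{align*}
This is a smooth function of the data, and $\mathcal Q=\OO(\eps^2)$. It controls the $C^2(\BB)$ norm of $\LL-\KK$. So there is a constant $\eta>0$ such that, on $\{\mathcal Q<3\eta\}$, we have $\partial^2\LL\succeq I/4$ on $\BB$ and $\LL$ has a unique critical point $\tilde\tau$ in the interior of $\BB$. On this set $\tilde\tau$ is a smooth function of the data, and $|\tilde\tau-\tau_\Delta|\le C|\partial\LL(\tau_\Delta)|$. Since $\partial\KK(\tau_\Delta)=0$, the variable $W=\sqrt T(\tilde\tau-\tau_\Delta)$ satisfies
\begin{align}\label{eq:W}
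W=\OO(1),\qquad \PP\bigl(\mathcal Q<3\eta,\ U_n-\sqrt T\tau_\Delta=W\bigr)=1-\OO(\eps^\infty).
\end{align}

\subsubsection*{Step 3. Low frequencies}

Let $S^{(j)}=\sqrt T\,\partial^j(\LL-\KK)(\tau_\Delta)$ and $I_\Delta=\partial^2\KK(\tau_\Delta)=I+\OO(\sqrt\Delta)$. The supremum over $\BB$ of each derivative of $\sqrt T(\LL-\KK)$ is $\OO(1)$, by Sobolev's inequality. Taylor's formula applied to $\sqrt T\,\partial\LL(\tau_\Delta+\eps W)=0$ therefore gives, for each $J$,
\begin{align*}
-I_\Delta W=S^{(1)}+\sum_{j=1}^{J}\eps^j\Bigl\{\frac{S^{(j+1)}[W^{\otimes j}]}{j!}+\frac{\partial^{j+2}\KK(\tau_\Delta)[W^{\otimes(j+1)}]}{(j+1)!}\Bigr\}+\OO(\eps^{J+1}).
\end{align*}
Substituting this relation into itself $J$ times yields
\begin{align}\label{eq:stoch}
W=\sum_{j=0}^J\eps^jp_j(S)+\OO(\eps^{J+1}),\qquad S=(S^{(1)},\ldots,S^{(J+1)}).
\end{align}
Here $p_j$ is a homogeneous polynomial of degree $j+1$, with bounded coefficients that do not depend on $n$ or $J$. The first two are
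\begin{align}\label{eq:p01}
p_0=-I_\Delta^{-1}S^{(1)},\qquad p_1=-I_\Delta^{-1}\bigl\{S^{(2)}p_0+\tfrac12\partial^3\KK(\tau_\Delta)[p_0,p_0]\bigr\}.
\end{align}
By \eqref{eq:limit}, \eqref{eq:onestep} and $\tau_\Delta=\OO(\sqrt\Delta)$,
\begin{align}\label{eq:score}
-\partial L_i(\tau_\Delta)-\sqrt\Delta\,\xi_i\quad\text{is a functional of size }\sqrt\Delta .
\end{align}
So the matrix $\mathsf C_\Delta$ with entries $\varkappa(\partial_aL(\tau_\Delta),\partial_bL(\tau_\Delta))$ equals $I+\OO(\sqrt\Delta)$. We define $\mathsf V_\Delta=I_\Delta^{-1}\mathsf C_\Delta I_\Delta^{-1}$, which equals $I^{-1}+\OO(\sqrt\Delta)$.

The following result, proved in Section \ref{app:smooth}, replaces Cram\'er's condition.

\begin{prop}\label{prop:smooth}
There is a random variable $\chi\in[0,1]$, vanishing outside $\{\mathcal Q\le2\eta\}$, such that $\E\chi=1-\OO(\eps^\infty)$ and, for every $N$,
\begin{align*}
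\bigl|\E[\chi\,e^{\ii u\cdot W}]\bigr|\le C_N|u|^{-N},\qquad u\ne0,
\end{align*}
uniformly in $n$ and $\Delta\le\Delta_0$.
\end{prop}

Fix $N$, take $J\ge2N$, and let $|u|\le\eps^{-1/12}$. By \eqref{eq:stoch},
\begin{align*}
\E[\chi\,e^{\ii u\cdot W}]=\E\Bigl[e^{\ii u\cdot p_0(S)}\sum_{q=0}^J\frac1{q!}\Bigl(\ii\sum_{j=1}^J\eps^j\,u\cdot p_j(S)\Bigr)^q\,\Bigr]+\OO(\eps^N).
\end{align*}
The right side is a finite combination, with bounded coefficients, of derivatives of the characteristic function of $S$. They are taken at the point $v$ defined by $v\cdot S=u\cdot p_0(S)$, for which $\varkappa_2(v)=u^\top\mathsf V_\Delta u$. Insert Lemma \ref{lem:cf} and collect powers of $\eps$. A factor $\eps^ju\cdot p_j$ raises the degree in $u$ by at most $j+2\le3j$ and changes the parity by $j$. So the term of order $\eps^j$ is $\OO(\eps^{3j/4})$, and those with $j>J$ can be dropped. We obtain
\begin{align}\label{eq:low}
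\E[\chi\,e^{\ii u\cdot W}]=e^{-u^\top\mathsf V_\Delta u/2}\Bigl\{1+\sum_{j=1}^J\eps^j\tilde Q_j(\ii u)\Bigr\}+\OO(\eps^N).
\end{align}
The real polynomial $\tilde Q_j$ does not depend on $n$ or on $J\ge j$. It has degree at most $3j$, the parity of $j$ and bounded coefficients. Define $Q_{j,\Delta}$ by requiring that $Q_{j,\Delta}\,\phi(\cdot\,;\mathsf V_\Delta)$ have Fourier transform $\tilde Q_j(\ii u)e^{-u^\top\mathsf V_\Delta u/2}$. Part (c) follows.

\subsubsection*{Step 4. Fourier inversion}

Let $\mu(E)=\E[\chi\mathbf 1_{W\in E}]$, and let $\Psi_J$ be the signed measure in part (b). Their Fourier transforms are integrable. The integrals of their moduli over $\{|u|>\eps^{-1/12}\}$ are $\OO(\eps^\infty)$, by Proposition \ref{prop:smooth} and by Gaussian decay. With \eqref{eq:low}, this shows that the densities of $\mu$ and $\Psi_J$ differ uniformly by $\OO(\eps^{N-d_\theta})$. Both $\mu$ and $|\Psi_J|$ give mass $\OO(\eps^\infty)$ to $\{|w|>\eps^{-1}\}$. Hence $\mu-\Psi_J$ has total variation $\OO(\eps^{N-2d_\theta})$.

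By \eqref{eq:W}, the law of $U_n-\sqrt T\tau_\Delta$ is within $\OO(\eps^\infty)$ of $\mu$. Given $J_0$, take $N=J_0+1+2d_\theta$ and $J=2N$. The terms of $\Psi_J$ with $j>J_0$ have total variation $\OO(\eps^{J_0+1})$. This proves part (b) for $J_0$. \qed

\subsection{Proof of Theorem \ref{thm:first}}

We first find the limits of the relevant cumulants. Let $Z^c_i=\sqrt\Delta\,\xi_i^c$ and $R^{ab}_i=\Delta\,\II_{ab}(X_{t_{i-1}})$. We claim that
\begin{align}\label{eq:N}
\varkappa(R^{ab},Z^c)\to\mathsf N_{ab,c}\qquad(\Delta\to0).
\end{align}
Up to a functional of size $\sqrt\Delta$, $R^{ab}_i$ equals $\int_{t_{i-1}}^{t_i}\II_{ab}(X_s)ds$. If $c$ is a $\beta$-index, $Z^c_i$ equals $M^c_{t_i}-M^c_{t_{i-1}}$ in the same sense, and \eqref{eq:N} follows.

Let $c$ be fast and put $\bar Z=\sum_{i\le n_\Delta}Z_i^c$. By stationarity and the martingale property,
\begin{align*}
\varkappa(R^{ab},Z^c)=\frac1{s_\Delta}\sum_{l\ge1}\E_\nu\Bigl[\bar Z\int_{(l-1)s_\Delta}^{ls_\Delta}\II_{ab}(X_s)\,ds\Bigr]+\OO(\sqrt\Delta).
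\end{align*}
The $l$th term is at most $Cl^{-2}$ in modulus, by \eqref{eq:cumdecay} below, and the integral in it converges in $L^2$ as $\Delta\to0$. It therefore suffices to show that $\bar Z\to0$ weakly in $L^2(\PP_\nu)$. Now $\bar Z$ is bounded in $L^2$ and orthogonal to functions of $X_0$. For a bounded adapted step process $g$, \eqref{eq:orth} shows that only the sampling intervals containing a jump of $g$ contribute to $\E_\nu[\bar Z\int g\,dB]$, and each contributes $\OO(\Delta)$. These test variables span a dense subspace, by martingale representation. This proves \eqref{eq:N}.

Expanding the product of three martingales along their increments gives
\begin{align*}
\varkappa(Z^a,Z^b,Z^c)=\varkappa(R^{ab},Z^c)+\varkappa(R^{ac},Z^b)+\varkappa(R^{bc},Z^a)+\OO(\sqrt\Delta).
\end{align*}
Also $\varkappa'(Z^c)=0$. By \eqref{eq:limit}, up to a functional of size $\sqrt\Delta$,
\begin{align*}
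\partial_a\partial_bL_i(\tau_\Delta)=R_i^{ab}-\sqrt\Delta\,\partial_a\partial_bV_{R,0}^\top\,a_R^{-1}\zeta_{R,i}.
\end{align*}
Use \eqref{eq:score} and let $\Delta\to0$. For the score $-S^{(1)}$, the coefficient of $\eps$ in the mean tends to zero, and that in the third cumulant tends to $\mathsf N_{ab,c}+\mathsf N_{ac,b}+\mathsf N_{bc,a}$. The leading covariance of $S^{(2)}_{ab}$ with $-S^{(1)}_c$ tends to $\mathsf N_{ab,c}-\mathsf E_{ab,c}$. Finally, $\partial_a\partial_b\partial_c\KK(\tau_\Delta)\to\mathsf E_{ab,c}+\mathsf E_{ac,b}+\mathsf E_{bc,a}$.

By Step 3, $Q_{1,\Delta}\phi$ is the sum of two terms. The first is the usual mean and skewness correction of $p_0(S)$, which comes from $\pi_1$. The second is $-\mathrm{div}(g\phi)$, where $g(w)=\E[p_1(S^*)\mid p_0(S^*)=w]$ and $S^*$ is centred Gaussian with covariance form $\varkappa_2$. Both are continuous in the quantities just listed, in $I_\Delta$ and in $\mathsf C_\Delta$. Summing over repeated indices, the first term divided by $\phi$ tends to
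\begin{align*}
\tfrac12\mathsf N_{ab,c}\bigl(w_aw_bw_c-I^{ab}w_c-2I^{ac}w_b\bigr).
\end{align*}
By \eqref{eq:p01}, in the limit $(Ig)_a=-(\mathsf N_{ab,c}+\frac12\mathsf E_{bc,a})w_bw_c$. So the second term divided by $\phi$ tends to
\begin{align*}
w^\top Ig-\mathrm{div}\,g={}&-\bigl(\mathsf N_{ab,c}+\tfrac12\mathsf E_{ab,c}\bigr)w_aw_bw_c\\
&+\mathsf N_{ab,c}\bigl(I^{ab}w_c+I^{ac}w_b\bigr)+\mathsf E_{ab,c}I^{ac}w_b .
\end{align*}
The sum of the last two displays is $Q_1$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Put $\mathsf b=\sqrt T\tau_\Delta$ and $\varpi=\eps+|\mathsf V_\Delta-I^{-1}|+|\mathsf b|$. Suppose that $\varpi\le1$. Use Theorem \ref{thm:main} with $J=1$ and expand the Gaussian density in its mean and covariance. Up to $\OO(\varpi^2)$ in total variation, the law of $U_n$ minus $\mathscr N(0,I^{-1})$ has density
\begin{align}\label{eq:diff}
\phi(w;I^{-1})\Bigl\{\mathsf b^\top Iw+\tfrac12\tr\bigl[(\mathsf V_\Delta-I^{-1})(Iww^\top I-I)\bigr]+\eps\,Q_{1,\Delta}(w)\Bigr\}.
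\end{align}
Thus $\mathsf D_n\le C\varpi$, which is trivially true for $\varpi>1$ as well. Part (a) follows from Theorem \ref{thm:main}(a),(c) and, for $k=1$, from $2\sqrt\Delta\le T^{-1/2}+\sqrt T\Delta$. Under the conditions of (c), $\mathsf b$ and $\mathsf V_\Delta-I^{-1}$ are $o(\eps)$, so (c) follows from \eqref{eq:diff} and Theorem \ref{thm:first}.

For (b), all norms on polynomials of degree at most three are equivalent. For small $\Delta$, the cubic coefficients in \eqref{eq:diff} control $\eps$, the quadratic ones control $\mathsf V_\Delta-I^{-1}$, and the linear ones then control $\mathsf b$. Hence $\mathsf D_n\ge c\varpi-C\varpi^2$, which settles the case where $\varpi$ is below some constant $\varpi_0$. Otherwise $|\mathsf b|\ge\varpi_0/2$ for small $\eps$ and $\Delta$. The law of $U_n$ is within $C(\eps+\sqrt\Delta)$ of $\mathscr N(\mathsf b,I^{-1})$, so $\mathsf D_n$ is then bounded away from zero. \qed

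\section{Proofs of Lemmas \ref{lem:cum} \& \ref{lem:cf}}\label{app:lem}

Say that a variable \emph{belongs} to a time interval if it is a function of the state at its left end and of the Brownian increments in it. The Markov property and \ref{H3} have two consequences. First, if two or three variables belong to intervals separated by gaps of length at least $t$, their joint law is within $4\varrho(t)$ of the product of the marginals, in total variation. Second, the laws under $\PP$ and $\PP_\nu$ of a variable that belongs to $[t,\infty)$ are within $\varrho(t)$. By the Cauchy--Schwarz inequality, either replacement changes the mean of an $\OO(1)$ variable by at most $C\varrho(t)^{1/2}$.

\subsection{Proof of Lemma \ref{lem:cum}}

A joint cumulant vanishes when its arguments split into two independent groups. Decoupling at the largest gap, we get for $\OO(1)$ variables belonging to blocks $l_1\le\cdots\le l_j$ that
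\begin{align}\label{eq:cumdecay}
|\mathrm{cum}(Y_{l_1},\ldots,Y_{l_j})|\le C_{j,N}(1+l_j-l_1)^{-N}\qquad\text{for every }N .
\end{align}
So the cumulants of $\sum_lY_l$ are $\OO(T)$, and $\sum_l(Y_l-\E Y_l)=\OO(\sqrt T)$. Since $\sum_l|\E Y_l-\E_\nu Y_l|\le C$, part (i) follows.

Let $c(n)$ be the cumulant in (ii), and let $1\le q\le n_\Delta$. Cut the steps $1,\ldots,n$ into blocks, going backwards from $n$. Then $c(n+q)-c(n)$ is a sum of cumulants of block sums, each having at least one argument that is a sum over the steps $n+1,\ldots,n+q$. By \eqref{eq:cumdecay}, the terms that involve a block starting before time $T/2$ add up to $\OO(\eps^\infty)$. Each remaining term is within $\OO(\eps^\infty)$ of its stationary version. Hence
\begin{align*}
c(n+q)-c(n)=c_*(q)+\OO(\eps^\infty),
\end{align*}
where $c_*(q)=\OO(1)$ is the corresponding series for the two-sided stationary process.

Letting $n\to\infty$ shows that $c_*(q)=q\,c_*(1)$. Put $\varkappa=c_*(1)/\Delta=c_*(n_\Delta)/s_\Delta$. Then $c(n)-T\varkappa$ varies by $\OO(\eps^\infty)$ over the next $n_\Delta$ steps, for every $n$. Summing these variations, it converges to some $\varkappa'=\OO(1)$, with error $\OO(\eps^\infty)$. The remaining assertions are clear from the construction. \qed

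\subsection{Proof of Lemma \ref{lem:cf}}

First let $S$ be scalar, and write $S=\eps\sum_lY_l$ with block sums $Y_l=\OO(1)$. Fix $J$ and put $b=\lceil\eps^{-1/5}\rceil$. Let $f$ be either $x\mapsto e^{\ii vx}$ with $|v|\le\eps^{-1/10}$, or a monomial of degree at most $J$.

Fix $l$. Say that a variable $\mathsf A$ has \emph{level} $j$ if it is $\OO(\eps^{4j/5})$ and is a function of the $Y_{l'}$ with $|l'-l|\le jb$. Given such an $\mathsf A$ with $j\le J$, let
\begin{align*}
S'=\eps\sum_{|l'-l|\le(j+1)b}Y_{l'}=\OO(\eps^{4/5}).
\end{align*}
Decoupling across two gaps gives $\E[(\mathsf A-\E\mathsf A)f^{(j)}(S-S')]=\OO(\eps^\infty)$. Expanding $f^{(j)}$ around $S$, we obtain
\begin{align*}
\E[\mathsf Af^{(j)}(S)]=\E\mathsf A\;\E f^{(j)}(S)-\sum_{q=1}^{J-j}\E\Bigl[\frac{(\mathsf A-\E\mathsf A)(-S')^q}{q!}\,f^{(j+q)}(S)\Bigr]+\mathsf r .
\end{align*}
The error $\mathsf r$ is $\OO(\eps^{7(J+1)/10})$ for the exponential and $\OO(\eps^\infty)$ for the monomials. The factor in front of $f^{(j+q)}$ has level $j+q$. Start from $\mathsf A=Y_l$, iterate and sum over $l$. This gives numbers $a_j$, independent of $f$, such that
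\begin{align*}
\E[Sf(S)]=\sum_{j=0}^Ja_j\,\E f^{(j)}(S)+\mathsf r',
\end{align*}
where $\mathsf r'$ is $\OO(\eps^{7(J+1)/10-1})$ and $\OO(\eps^\infty)$ in the two cases.

Let $\kappa_j$ be the cumulants of $S$. For monomials, the same identity holds exactly with $\kappa_{j+1}/j!$ in place of $a_j$. Induction on the degree gives $a_j=\kappa_{j+1}/j!+\OO(\eps^\infty)$. Therefore $\varphi(v)=\E e^{\ii vS}$ and $\mathsf K(v)=\sum_{j=1}^{J+1}\kappa_j(\ii v)^j/j!$ satisfy
\begin{align*}
\varphi'=\mathsf K'\varphi+\OO(\eps^{7(J+1)/10-1}).
\end{align*}
By Lemma \ref{lem:cum}, $\kappa_j=\eps^{j-2}\varkappa_j+\eps^j\varkappa_j'+\OO(\eps^\infty)$, with $\varkappa_1=0$. As $\kappa_2\ge0$, the real part of $\mathsf K(v)-\mathsf K(v')$ is bounded above when $|v'|\le|v|\le\eps^{-1/10}$. Variation of constants gives $\varphi=e^{\mathsf K}+\OO(\eps^{7(J+1)/10-2})$.

Now expand $e^{\mathsf K}$ in powers of $\eps$. The terms of order less than $J$ are those of the lemma, and the rest is $\OO(\eps^{7J/10})$. Apply this to every unit projection of a vector $S$. The difference in the lemma, without derivatives, is then $\OO(\eps^{7J/10-2})$ on $\{|v|\le\eps^{-1/10}\}$. Its derivatives of order $q$ are $\OO(\eps^{-q/10})$ there, whatever $J$ is. Interpolating between orders $0$ and $|\alpha|+1$ on unit balls proves the lemma. \qed

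\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

We write $D$ for the Malliavin derivative, $\delta$ for its adjoint and $\mathbb D^{j,q}$ for the Sobolev spaces. ``Bounded in $\mathbb D^\infty$'' means bounded in every $\mathbb D^{j,q}$. We use the following facts from \citet[Chapters 1 and 2]{Nua}. The operator $D$ is local. The operator $\delta$ extends the It\^o integral and is continuous from $\mathbb D^{j+1,q}$ to $\mathbb D^{j,q}$. For an SDE with smooth compactly supported coefficients, $X_t$ and $|t-s|^{-1/2}(X_t-X_s)$ are bounded in $\mathbb D^\infty$ for bounded times and initial points. If moreover the parabolic H\"ormander condition holds at the initial point, the Malliavin matrix of $X_t$ is almost surely invertible for $t>0$ (Theorem 2.3.2 there, and its proof).

\subsection{A bracket condition for the drift score}

\begin{lemma}\label{lem:lift}
Let $g:\R^d\to\R^{d_R}$ be in $C_p^\infty$, with $\nu(|g|^2)>0$, and let $M_t=\int_0^tg(X_s)\cdot dB_s$. Then the diffusion $(X,M)$ satisfies the parabolic H\"ormander condition for $x$ in an open set of positive $\nu$-measure.
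\end{lemma}

\begin{proof}
Let $\tilde V_0,V_1,\ldots,V_{d_R}$ be the Stratonovich vector fields of $X$, acting as derivations. Those of $(X,M)$ are $(V_j,g_j)$ and $(\tilde V_0,g_0)$, where $g_0=-\frac12\sum_jV_jg_j$. Let $\mathfrak L$ be the smallest Lie algebra that contains the $(V_j,g_j)$, $j\ge1$, and is stable under brackets with $(\tilde V_0,g_0)$. Its elements $(V,f)$ depend only on $x$, and
\begin{align*}
[(V,f),(V',f')]=([V,V'],\,Vf'-V'f).
\end{align*}
By \ref{H2}, $\mathfrak L(x)$ projects onto $\R^d$ at every $x$. The set where it has dimension $d+1$ is open. It is enough to show that this set meets the set $O$ of \ref{H4}.

Suppose it does not. Then on $O$ the space $\mathfrak L(x)$ is the graph of a smooth one-form $\omega$, so that $f=\omega(V)$ for all $(V,f)\in\mathfrak L$. The bracket formula gives $\omega([V,V'])=V\omega(V')-V'\omega(V)$, which says that $\omega$ is closed. As $O$ is simply connected, $\omega=d\varphi$ for a smooth $\varphi$. In particular $g_j=V_j\varphi$ for $j\ge1$.

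Bracketing with $(\tilde V_0,g_0)$ gives $V(g_0-\tilde V_0\varphi)=0$ for all $(V,f)\in\mathfrak L$. So $g_0-\tilde V_0\varphi$ is a constant $c$ on $O$, and $\hat V_0\varphi=\tilde V_0\varphi-g_0=-c$. By It\^o's formula, under $\PP_\nu$,
\begin{align*}
M_t-ct=\varphi(X_t)-\varphi(X_0).
\end{align*}
The right side is tight. But $M_t/\sqrt t$ converges to $\mathscr N(0,\nu(|g|^2))$ by the martingale CLT. This is a contradiction.
\end{proof}

\subsection{Non-degeneracy on one block}

We work on the first block, conditionally on $X_0$. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $1\le s\le2$ let
\begin{align*}
\mathcal N_s=\int_0^s\!\!\int_0^s\frac{|X_t-X_{t'}|^8}{|t-t'|^3}\,dt\,dt' .
\end{align*}
This is almost surely finite, and the fractional Sobolev inequality gives $\sup_{t\le s}|X_t-X_0|^8\le C\mathcal N_s$. So for each $K\ge1$ there is $R$ such that a path with $|X_0|\le K$ and $\mathcal N_s\le2K$ stays in the ball of radius $R$ up to time $s$.

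Define the \emph{$K$-truncated system} by cutting off $f_0,f_1,f_2$ in \eqref{eq:Li} smoothly between the radii $R+1$ and $R+2$, and the SDE coefficients between $R+3$ and $R+4$. The coefficients of $\xi_i$ and $M^c$ receive the same cut-off as the $f_j$. The event $\{|X_0|\le K,\ \mathcal N_s\le2K\}$ is the same for the original and the truncated system, and on it the two coincide up to time $s$. All Malliavin derivatives below refer to the truncated system, with $|X_0|\le K$. By locality, on this event they do not change when $K$ is increased.

For the truncated system, \eqref{eq:onestep} holds uniformly in the initial point. By \eqref{eq:ito}, $\Delta^{-1/2}(m_i-\zeta_i)$ is bounded in $\mathbb D^\infty$, and so is $\mathcal N_s$. If we replace $m_i$ by $\zeta_i$ in \eqref{eq:Li}, the terms multiplied by $\sqrt\Delta$ add up to an It\^o integral whose integrand is bounded in $\mathbb D^\infty$. The replacement costs $n_\Delta$ terms of order $\Delta$. Consequently,
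\begin{align}\label{eq:Dinf}
\sum_{i\le n_\Delta}\partial_\tau^\alpha L_i(\tau)\ \text{ is bounded in }\mathbb D^\infty,\text{ uniformly in }\Delta,\ \tau\in\BB\text{ and }|X_0|\le K .
\end{align}

Let $Y=-\sum_{i\le n_\Delta}\partial L_i(\tau_\Delta)$. For a unit vector $\lambda\in\R^{d_\theta}$, let $\Gamma^\lambda$ be the Malliavin matrix of $F^\lambda=(X_{s_\Delta},\lambda\cdot Y)\in\R^{d+1}$.

\begin{lemma}\label{lem:nondeg}
There are $K$ and $\Delta_0$ such that, for all $\Delta\le\Delta_0$ and all unit vectors $\lambda$,
\begin{align*}
\PP_\nu\bigl(|X_0|\le K,\ \mathcal N_{s_\Delta}\le K,\ \det\Gamma^\lambda\ge1/K\bigr)\ge1/K .
\end{align*}
\end{lemma}

\begin{proof}
Otherwise there are $\Delta_j\to0$ and $\lambda_j\to\lambda$ for which the inequality fails with $K=j$. Then, for every fixed $K$,
\begin{align}\label{eq:contra}
\det\Gamma^{\lambda_j}\to0\quad\text{in $\PP_\nu$-probability on }\ \mathcal E_K=\{|X_0|\le K,\ \mathcal N_2\le K\}.
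\end{align}
Let $\lambda'$ be $\lambda$ with its $\beta$-entries set to zero. Put $M=\sum_c\lambda_cM^c$ and
\begin{align*}
Z_j=\sqrt{\Delta_j}\sum_{i\le n_{\Delta_j}}\lambda'\cdot\xi_i=\int_0^2h_j(s)\cdot dB_s .
\end{align*}
By \eqref{eq:score}, $\lambda_j\cdot Y-M_1-Z_j\to0$ in $L^2$. Also $X_{s_{\Delta_j}}\to X_1$ in $L^2$. Both convergences hold in $\mathbb D^{1,2}$, because the sequences are bounded in $\mathbb D^{2,2}$ and the chaos expansion gives $\E\|DZ\|^2\le C\|Z\|_{L^2}\|Z\|_{\mathbb D^{2,2}}$.

\emph{Case 1: $\lambda'=0$.} Then $\Gamma^{\lambda_j}$ converges to the Malliavin matrix of $(X_1,M_1)$. The integrand $g$ of $M$ has $\nu(|g|^2)=\lambda^\top I\lambda>0$. So the limiting matrix is almost surely invertible when $X_0$ lies in the open set of Lemma \ref{lem:lift}. Since $\PP_\nu(\mathcal E_K)\to1$, this contradicts \eqref{eq:contra} for large $K$.

\emph{Case 2: $\lambda'\ne0$.} The integrals of $h_j$ over the sampling intervals are $\OO(\Delta_j)$, and they are martingale differences by \eqref{eq:orth}. So $\int_0^th_j(s)ds\to0$ in $L^2$ for each $t$, while $\|h_j\|=\OO(1)$ in $L^2[0,2]$. Approximation by step functions then gives
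\begin{align}\label{eq:weak}
\langle v,h_j\rangle\to0\ \text{ in probability, for every random element $v$ of }L^2[0,2].
\end{align}
The determinant of $\Gamma^{\lambda_j}$ is the Malliavin determinant of $X_{s_{\Delta_j}}$ times the squared distance from $D(\lambda_j\cdot Y)$ to the span of the components of $DX_{s_{\Delta_j}}$. The Malliavin matrix of $X_1$ is invertible by \ref{H2}. So \eqref{eq:contra} says that, on $\mathcal E_K$, this distance tends to zero, and the coefficients of the projection are tight. With \eqref{eq:weak}, applied to $DX_1$ and $DM_1$, we get $\langle DZ_j,h_j\rangle\to0$ in probability on $\mathcal E_K$.

The variable $\psi_K=\mathbf 1_{|X_0|\le K}\,\psi(2\mathcal N_2/K)$ vanishes outside $\mathcal E_K$. Since $Z_j=\delta(h_j)$, duality, \eqref{eq:weak} and uniform integrability give
\begin{align*}
\E_\nu[\psi_KZ_j^2]=\E_\nu\bigl[\psi_K\langle DZ_j,h_j\rangle\bigr]+\E_\nu\bigl[Z_j\langle D\psi_K,h_j\rangle\bigr]\longrightarrow0 .
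\end{align*}
On the left, $Z_j$ may be replaced by its untruncated version. That version has variance at least $\lambda'^\top I\lambda'$, and its fourth moment is bounded independently of $K$. So the left side is at least $\lambda'^\top I\lambda'-C\,\PP_\nu(\psi_K<1)^{1/2}$. This is positive for large $K$, a contradiction.
\end{proof}

\subsection{Integration by parts with fixed block ends}

Fix $K$ as in Lemma \ref{lem:nondeg}. Define
\begin{gather*}
\psi^\lambda=\mathbf 1_{|X_0|\le K}\;\psi(\mathcal N_{s_\Delta}/K)\,\bigl\{1-\psi(2K\det\Gamma^\lambda)\bigr\},\\
v^\lambda=\psi^\lambda\sum_{a=1}^{d+1}(\Gamma^\lambda)^{-1}_{d+1,a}\,DF^\lambda_a ,\qquad
\DD^\lambda_1Z=\langle DZ,v^\lambda\rangle,\qquad \delta^\lambda_1=\delta(v^\lambda).
\end{gather*}
By \eqref{eq:Dinf}, $v^\lambda$ and $\delta_1^\lambda$ are bounded in $\mathbb D^\infty$, uniformly in $\Delta$, $\lambda$ and $X_0$. They vanish unless the truncated and the original path coincide on the block. By construction,
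\begin{align}\label{eq:fix}
\DD_1^\lambda X_0=\DD_1^\lambda X_{s_\Delta}=0,\qquad \DD_1^\lambda(\lambda\cdot Y)=\psi^\lambda,\qquad \E_\nu\psi^\lambda\ge1/K .
\end{align}
Define $\DD_l^\lambda$ and $\delta_l^\lambda$ in the same way on each complete block $l$, from its initial state and its Brownian increments.

The \emph{variables of block $l$} are the observations strictly inside it, the $\delta_l^\lambda$, and their images under finite products of the $\DD_l^\lambda$. An \emph{expression} is a smooth function of finitely many such variables and of the remaining observations. We let $\DD_l^\lambda$ act on expressions by the chain rule, differentiating only the variables of block $l$. Put
\begin{align*}
\DD^\lambda=\eps\sum_l\DD_l^\lambda,\qquad \delta^\lambda=\eps\sum_l\delta_l^\lambda .
\end{align*}
We claim that, for every expression $\Phi\in L^2$ with $\DD^\lambda\Phi\in L^1$,
\begin{align}\label{eq:ibp}
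\E[\DD^\lambda\Phi]=\E[\Phi\,\delta^\lambda].
\end{align}

Let $f$ be a smooth compactly supported function of variables of block $l$, and let $g\in C_c^\infty(\R^d)$. By duality and \eqref{eq:fix}, the variable $g(X_{ls_\Delta})(\DD_l^\lambda f-f\delta_l^\lambda)$ has mean zero given the past of the block. It does not matter here whether the truncated or the original path is used, since the second factor vanishes when they differ. Hence $\DD_l^\lambda f-f\delta_l^\lambda$ has mean zero given the past of the block, its end point and all later Brownian increments. All other variables are measurable with respect to these. So $\E[\DD_l^\lambda\Phi]=\E[\Phi\delta_l^\lambda]$ when $\Phi$ is the product of $f$ and a bounded function of the other variables. Approximation in $C^1$ extends this to all compactly supported expressions, and we sum over $l$. For general $\Phi$, apply the result to $\Phi\,\psi(|\mathbf z|^2/j)$, where $\mathbf z$ is the vector of its arguments, and let $j\to\infty$. This proves \eqref{eq:ibp}.

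\subsection{Completion of the proof}

Write $\DD^{(j)}$ for any product of $j$ operators $\DD^\lambda$. Each $\DD^\lambda_l$ annihilates the contributions to $\LL$ of all blocks other than $l$. So \eqref{eq:Dinf} and Sobolev's inequality on $\BB$ give
\begin{align*}
\sup_{\tau\in\BB}\bigl|\DD^{(j)}\partial^\alpha\LL(\tau)\bigr|=\OO(\eps^j).
\end{align*}
The $\delta_l^\lambda$ are martingale differences, so $\delta^\lambda=\OO(1)$. For $j\ge1$ the triangle inequality gives $\DD^{(j)}\delta^\lambda=\OO(\eps^{j-1})$. Differentiating the identity $\partial\LL(\tilde\tau)=0$ repeatedly on $\{\mathcal Q<3\eta\}$, where $\partial^2\LL\succeq I/4$, we get $\DD^{(j)}\tilde\tau=\OO(\eps^j)$ by induction. In particular,
\begin{align}\label{eq:bounded}
\DD^{(j)}\mathcal Q,\quad \DD^{(j)}\delta^\lambda,\quad \DD^{(j+1)}W\quad\text{are }\OO(1)\text{ for all }j\ge0 .
\end{align}

For the first derivative, use $\tilde\tau-\tau_\Delta=\OO(\eps)$ and Lemma \ref{lem:cum}(i) to obtain
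\begin{align}\label{eq:DW}
\DD^\lambda W=-\bigl(\partial^2\LL(\tilde\tau)\bigr)^{-1}\sqrt T\,(\DD^\lambda\partial\LL)(\tilde\tau)=\mathsf d_\lambda+\OO(\eps),
\end{align}
where $\mathsf d_\lambda=s_\Delta^{-1}I_\Delta^{-1}\,\E_\nu[\DD_1^\lambda Y]$. These vectors are bounded, and $(I_\Delta\lambda)\cdot\mathsf d_\lambda\ge1/(2K)$ by \eqref{eq:fix}. Every direction is that of $I_\Delta\lambda$ for some $\lambda$. Taking a fine net of directions, we find $c>0$ and a finite set $\mathcal A$ of unit vectors with the following property: each $u\ne0$ satisfies $u\cdot\mathsf d_\lambda\ge2c|u|$ for some $\lambda\in\mathcal A$. Neither $c$ nor the size of $\mathcal A$ depends on $\Delta$. Set
\begin{align*}
\chi=\psi(\mathcal Q/\eta)\prod_{\lambda\in\mathcal A}\psi\bigl(2c^{-2}\,|\DD^\lambda W-\mathsf d_\lambda|^2\bigr),
\end{align*}
extended by zero where $\mathcal Q>2\eta$. This is an expression. By \eqref{eq:DW} and $\mathcal Q=\OO(\eps^2)$, we have $\E\chi=1-\OO(\eps^\infty)$.

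Given $u\ne0$, choose $\lambda\in\mathcal A$ as above. Then $g=|u|^{-1}u\cdot\DD^\lambda W$ is at least $c$ on the support of $\chi$. For an expression $\Phi$ supported there, put
\begin{align*}
\mathcal T\Phi=\delta^\lambda\,\Phi/g-\DD^\lambda(\Phi/g).
\end{align*}
By \eqref{eq:bounded}, each $\mathcal T^N\chi$ is $\OO(1)$ together with all its derivatives, uniformly in $u$. Applying \eqref{eq:ibp} to $e^{\ii u\cdot W}\,(\mathcal T^N\chi)/g$ gives
\begin{align*}
\ii|u|\;\E\bigl[e^{\ii u\cdot W}\,\mathcal T^N\chi\bigr]=\E\bigl[e^{\ii u\cdot W}\,\mathcal T^{N+1}\chi\bigr].
\end{align*}
Hence $|\E[\chi e^{\ii u\cdot W}]|\le|u|^{-N}\,\E|\mathcal T^N\chi|\le C_N|u|^{-N}$ for every $N$. \qed

\begin{thebibliography}{99}

\bibitem[Bally and Caramellino(2016)]{BC}
Bally, V. and Caramellino, L. (2016) Asymptotic development for the CLT in total variation distance. \textit{Bernoulli}, \textbf{22}, 2442--2485.

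\bibitem[Bhattacharya and Ghosh(1978)]{BG}
Bhattacharya, R.~N. and Ghosh, J.~K. (1978) On the validity of the formal Edgeworth expansion. \textit{Ann. Statist.}, \textbf{6}, 434--451.

\bibitem[Ditlevsen and Samson(2019)]{DS}
Ditlevsen, S. and Samson, A. (2019) Hypoelliptic diffusions: filtering and inference from complete and partial observations. \textit{J. R. Stat. Soc. Ser. B}, \textbf{81}, 361--384.

\bibitem[Es-Sebaiy and Chen(2026)]{EC}
Es-Sebaiy, K. and Chen, Y. (2026) New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.

\bibitem[Fukasawa(2008)]{Fuk}
Fukasawa, M. (2008) Edgeworth expansion for ergodic diffusions. \textit{Probab. Theory Related Fields}, \textbf{142}, 1--20.

\bibitem[Gloter and Yoshida(2020)]{GY20}
Gloter, A. and Yoshida, N. (2020) Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

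\bibitem[Gloter and Yoshida(2021)]{GY21}
Gloter, A. and Yoshida, N. (2021) Adaptive estimation for degenerate diffusion processes. \textit{Electron. J. Stat.}, \textbf{15}, 1424--1472.

\bibitem[Gloter and Yoshida(2024)]{GY24}
Gloter, A. and Yoshida, N. (2024) Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process. arXiv:2402.15256.

\bibitem[G\"otze and Hipp(1983)]{GH}
G\"otze, F. and Hipp, C. (1983) Asymptotic expansions for sums of weakly dependent random vectors. \textit{Z. Wahrsch. Verw. Gebiete}, \textbf{64}, 211--239.

\bibitem[Iguchi and Beskos(2023)]{IB}
Iguchi, Y. and Beskos, A. (2023) Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.

\bibitem[Iguchi et~al.(2025)]{IBG}
Iguchi, Y., Beskos, A. and Graham, M. (2025) Parameter estimation with increased precision for elliptic and hypo-elliptic diffusions. \textit{Bernoulli}, \textbf{31}, 333--358. Numbering refers to arXiv:2211.16384.

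\bibitem[Kessler(1997)]{Kes}
Kessler, M. (1997) Estimation of an ergodic diffusion from discrete observations. \textit{Scand. J. Stat.}, \textbf{24}, 211--229.

\bibitem[Kusuoka and Yoshida(2000)]{KY}
Kusuoka, S. and Yoshida, N. (2000) Malliavin calculus, geometric mixing, and expansion of diffusion functionals. \textit{Probab. Theory Related Fields}, \textbf{116}, 457--484.

\bibitem[Mattingly et~al.(2002)]{MSH}
Mattingly, J.~C., Stuart, A.~M. and Higham, D.~J. (2002) Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \textit{Stochastic Process. Appl.}, \textbf{101}, 185--232.

\bibitem[Nguyen(2026)]{Ngu}
Nguyen, D. (2026) Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

\bibitem[Nualart(2006)]{Nua}
Nualart, D. (2006) \textit{The Malliavin Calculus and Related Topics}, 2nd edn. Springer.

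\bibitem[Podolskij and Yoshida(2016)]{PY}
Podolskij, M. and Yoshida, N. (2016) Edgeworth expansion for functionals of continuous diffusion processes. \textit{Ann. Appl. Probab.}, \textbf{26}, 3415--3455.

\bibitem[Rinott and Rotar(2003)]{RR}
Rinott, Y. and Rotar, V. (2003) On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. \textit{Probab. Theory Related Fields}, \textbf{126}, 528--570.

\bibitem[Sakamoto and Yoshida(2004)]{SY}
Sakamoto, Y. and Yoshida, N. (2004) Asymptotic expansion formulas for functionals of $\epsilon$-Markov processes with a mixing property. \textit{Ann. Inst. Statist. Math.}, \textbf{56}, 545--597.

\bibitem[Tikhomirov(1980)]{Tik}
Tikhomirov, A.~N. (1980) On the convergence rate in the central limit theorem for weakly dependent random variables. \textit{Theory Probab. Appl.}, \textbf{25}, 790--809.

\bibitem[Uchida et~al.(2026)]{UYY}
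Uchida, M., Yano, S. and Yoshida, N. (2026) Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process under relaxed balance conditions. arXiv:2612.41249.

\bibitem[Uchida and Yoshida(2012)]{UY}
Uchida, M. and Yoshida, N. (2012) Adaptive estimation of an ergodic diffusion process based on sampled data. \textit{Stochastic Process. Appl.}, \textbf{122}, 2885--2924.

\bibitem[Wu(2001)]{Wu}
Wu, L. (2001) Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. \textit{Stochastic Process. Appl.}, \textbf{91}, 205--238.

\bibitem[Yoshida(1997)]{Y97}
Yoshida, N. (1997) Malliavin calculus and asymptotic expansion for martingales. \textit{Probab. Theory Related Fields}, \textbf{109}, 301--342.

\bibitem[Yoshida(2004)]{Y04}
Yoshida, N. (2004) Partial mixing and Edgeworth expansion. \textit{Probab. Theory Related Fields}, \textbf{129}, 559--624.

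\end{thebibliography}

\end{document}
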